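# A Second-Moment Proof of Fairness for Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of when importance sampling, applied to logged data, picks the better of two policies at least half the time. Doroudi, Thomas and Brunskill (2017) call this property *fairness* and derive a sufficient condition for it from Hoeffding's inequality. We prove their theorem in two displayed lines, using only the mean and variance of the estimated difference and invoking no concentration inequality. The proof also improves their constant $\sqrt{2/\ln 2}$ to $2$, the largest constant valid for all sample sizes. One more second-moment computation gives their guarantee relative to Monte Carlo estimation and removes its divisibility restriction.

## 1 INTRODUCTION

This paper concerns *off-policy policy selection*, in which trajectories logged under one policy are used to decide between others. Doroudi et al. (2017), henceforth DTB, observed that the importance sampling (IS) estimator can prefer the worse of two policies most of the time, despite being unbiased. Their main guarantee, Theorem 6.2, rules this out when the importance weights and returns are small enough relative to the gap in value and the sample size. Our contribution is a simpler, self-contained proof of that theorem.

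Let $\Delta>0$ be the true gap and $D$ its estimate. The hypothesis of the theorem forces $\operatorname{Var}(D)<\Delta^2$, so the mean of $(D-2\Delta)^2$ is less than $2\Delta^2$. A wrong selection makes this square at least $4\Delta^2$. Wrong selections therefore happen less than half the time.

After giving definitions, we present an example that limits what any condition of this form can achieve. We then state strengthened versions of the fairness guarantees in DTB's Theorems 6.1–6.3, and explain in which sense the transitivity clause of the last one holds. Full proofs are in the supplementary material.

The ingredients of our proof are classical. The bound on a variance in terms of a range is due to Popoviciu (1935). Bounding a tail by a shifted square is the idea behind the usual proof of Cantelli's (1928) inequality. The underlying fact is that a median lies within one standard deviation of the mean (Hotelling and Solomons, 1932; O'Cinneide, 1990; Mallows, 1991). In reinforcement learning, the closest work is that of Metelli et al. (2018), who combine Cantelli's inequality with a Rényi divergence to obtain a lower confidence bound on the value of one policy. Konishi et al. (2026) reduce selection errors by reducing the variance of the estimated difference. We claim no new probability inequality. Our observation is that second moments recover DTB's fairness guarantees with room to spare, whereas the only earlier proofs we know use the inequality of Hoeffding (1963).

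## 2 BACKGROUND

We work in DTB's setting. A policy $\pi$ gives a distribution over the next action $A_t$ given the history $\tau_{1:t-1}$. Running it in an unknown environment produces a finite trajectory $\tau$ with return $G(\tau)=\sum_{t=1}^{T}R_t$. Its value is $V^\pi=\mathbf E_\pi[G]$. As in DTB, returns are nonnegative, and $V^\pi_{\mathrm{Max}}<\infty$ bounds the returns that $\pi$ can produce. For two candidate policies $\pi_1$ and $\pi_2$, write
$$\Delta=V^{\pi_1}-V^{\pi_2}.$$

### 2.1 ON-POLICY POLICY EVALUATION

The Monte Carlo estimator $\hat V^\pi_{\mathrm{MC},m}$ averages the returns of $m$ independent runs of $\pi$. Runs of different policies are independent. We write
$$M_m=\hat V^{\pi_1}_{\mathrm{MC},m}-\hat V^{\pi_2}_{\mathrm{MC},m},
\qquad
\nu=V^{\pi_1}_{\mathrm{Max}}+V^{\pi_2}_{\mathrm{Max}}.$$

### 2.2 IMPORTANCE SAMPLING

In the off-policy setting we observe independent trajectories $\tau_1,\dots,\tau_n$ from a behavior policy $\pi_b$. We make the usual support assumption: a candidate never takes an action that $\pi_b$ excludes. The importance weight and the IS estimator (Precup et al., 2000) are
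$$w^\pi(\tau)=\prod_{t=1}^{T}\frac{\pi(A_t\mid\tau_{1:t-1})}{\pi_b(A_t\mid\tau_{1:t-1})},
\qquad
\hat V^\pi_{\mathrm{IS}}=\frac1n\sum_{i=1}^n w^\pi(\tau_i)G(\tau_i).$$
Let $w^\pi_{\mathrm{Max}}<\infty$ bound the weights, and write
$$\omega=w^{\pi_1}_{\mathrm{Max}}V^{\pi_1}_{\mathrm{Max}}+w^{\pi_2}_{\mathrm{Max}}V^{\pi_2}_{\mathrm{Max}}.$$

The environment contributes the same factors to a trajectory's probability under every policy. Hence $w^\pi$ is the likelihood ratio of $\pi$ to $\pi_b$, and it vanishes on trajectories that $\pi$ cannot produce. Under $\pi_b$, the weighted return $w^\pi G$ therefore has mean $V^\pi$ and lies in $[0,w^\pi_{\mathrm{Max}}V^\pi_{\mathrm{Max}}]$. The weight itself has mean $1$, so $w^\pi_{\mathrm{Max}}\ge1$ and $\nu\le\omega$.

## 3 FAIR POLICY SELECTION

An estimator selects the candidate with the larger estimate. Our results hold however ties are broken. DTB consider two meanings of "better":

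- **By value:** $\pi_1\succ_V\pi_2$ if $\Delta>0$.
- **By Monte Carlo estimation:** $\pi_1\succ_{\mathrm{MC},m}\pi_2$ if $\Pr(M_m>0)\ge\Pr(M_m<0)$.

They assume that the candidates are not equally good. For a rule that always selects one of two candidates, their Definition 3.1 becomes the following.

**Definition 3.1.** A selection rule is *fair* with respect to a given meaning of "better" if it selects the better candidate with probability at least $1/2$. It is *strictly fair* if that probability exceeds $1/2$.

## 4 UNFAIRNESS OF IMPORTANCE SAMPLING

A variant of the example in DTB's Supplementary Material A shows that some condition is needed. Consider a bandit in which action $a_1$ pays $1$ and action $a_2$ pays $r\in(0,1)$. Policy $\pi_j$ always takes $a_j$, and $\pi_b$ takes $a_1$ with probability $p\in(0,1)$.

If $a_1$ is absent from the data, IS gives $\pi_1$ the estimate $0$ and gives the worse policy $\pi_2$ a positive estimate. Thus IS is unfair whenever $(1-p)^n>1/2$. In this example,
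$$\frac{\omega}{|\Delta|}=\frac{1/p+r/(1-p)}{1-r},$$
which tends to $2$ as $p\uparrow1/2$ and $r\downarrow0$. Taking $n=1$ shows that no condition $\omega\le C|\Delta|\sqrt n$ with $C>2$ can guarantee fairness for all $n$.

## 5 GUARANTEEING FAIRNESS

The constant $C=2$ does suffice. We state the on-policy result first and then the main, off-policy result. They share one proof, given in Supplementary Material A.

**Theorem 5.1.** *Suppose $\Delta\ne0$ and $\nu\le2|\Delta|\sqrt n$. With $n$ runs of each candidate, the one of higher value has the strictly larger Monte Carlo estimate with probability at least $1/2$. The probability exceeds $1/2$ if $\nu<2|\Delta|\sqrt n$.*

**Theorem 5.2.** *Suppose $\Delta\ne0$ and $\omega\le2|\Delta|\sqrt n$. With $n$ runs of the behavior policy, the candidate of higher value has the strictly larger IS estimate with probability at least $1/2$. The probability exceeds $1/2$ if $\omega<2|\Delta|\sqrt n$.*

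DTB's Theorems 6.1 and 6.2 assert fairness with respect to $\succ_V$ under the respective conditions
$$\nu\le|\Delta|\sqrt{\frac{2n}{\ln2}}
\qquad\text{and}\qquad
\omega\le|\Delta|\sqrt{\frac{2n}{\ln2}},$$
with strict fairness under strict inequality. Since $2/\ln2<4$, both theorems follow in full, and strict fairness holds even at equality. The required ratio $n\Delta^2/\omega^2$ falls from $(\ln2)/2$ to $1/4$, a saving of about 28%.

To compare the proofs, one must include the work inside Hoeffding's inequality. Its proof applies Markov's inequality to an exponential and factors the moment generating function. It then bounds each factor through a second-derivative estimate and Taylor's theorem, and optimizes a parameter. The second-derivative estimate is itself a bound on a variance by a range. We apply that bound directly to the data and follow it with one use of Markov's inequality. Because the target probability is $1/2$, a fixed shift suffices, so even the optimization in Cantelli's inequality is unnecessary.

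### 5.1 FAIRNESS WITH RESPECT TO MONTE CARLO ESTIMATION

The next guarantee assumes that the Monte Carlo difference is often large, rather than that the true gap is large.

**Theorem 5.3.** *Let $m\ge n$. Suppose that, for some $\epsilon>0$ and $0\le\delta<1$,*
$$\Pr(|M_m|\ge\epsilon)\ge1-\delta
\qquad\text{and}\qquad
\omega^2+\nu^2<4n(1-\delta)\epsilon^2.$$
*Then $\Delta\ne0$, the relations $\succ_V$ and $\succ_{\mathrm{MC},m}$ order the two candidates in the same way, and IS with $n$ samples is strictly fair with respect to both.*

DTB's Theorem 6.3 has the same first hypothesis. It also requires that $m$ be a multiple of $n$, that $\delta<1/2$, and that
$$\omega+\nu\le\epsilon\sqrt{\frac{2n}{L}},
\qquad\text{where } L=\ln\frac{1-\delta}{1/2-\delta}.\tag{1}$$
With $x=1/(2(1-\delta))$ we have $L=-\ln(1-x)>x$. Hence (1) implies
$$\omega^2+\nu^2\le(\omega+\nu)^2<4n(1-\delta)\epsilon^2.$$
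Theorem 5.3 therefore contains their fairness guarantee. It also covers every $m\ge n$, which they note their result does not.

The route is different as well. DTB's proof replaces the hypothesis on $|M_m|$ by a one-sided hypothesis, and then applies Hoeffding's inequality conditionally on an event that depends on the summands. Neither step is justified as written. We need neither, because the hypotheses of Theorem 5.3 imply those of Theorems 5.1 and 5.2.

### 5.2 FAIRNESS AND NON-TRANSITIVITY

The relation $\succ_{\mathrm{MC},m}$ can have cycles. DTB call a fair rule *transitively fair* if it makes no selection between policies in a cycle, and their Theorem 6.3 claims this property when $\delta\le1/4$. We obtain the following without that restriction on $\delta$.

**Corollary 5.4.** *There is no cycle of $\succ_{\mathrm{MC},m}$ in which every consecutive pair satisfies the hypotheses of Theorem 5.3. In particular, IS is transitively fair on any class of candidates in which every pair satisfies them.*

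This proves DTB's clause when its hypothesis is imposed on all the pairs being compared. Under a stronger reading, a single pair satisfying the hypothesis could lie on no cycle, whatever the other policies are. That reading is false, as Supplementary Material B shows.

## 6 CONCLUSION

Fairness asks only for an error probability of at most one half, and two moments are enough to establish it. This gives an elementary proof of DTB's main theorem with the best constant valid for all sample sizes, and reduces their Monte Carlo guarantee to the same argument. Exponential bounds remain the appropriate tool for very small error probabilities, as in DTB's separate results on safety, which we do not treat.

# SUPPLEMENTARY MATERIAL

## A FAIRNESS PROOFS

*Proof of Theorems 5.1 and 5.2.* Label the candidates so that $\Delta>0$. For Theorem 5.2, the difference $D=\hat V^{\pi_1}_{\mathrm{IS}}-\hat V^{\pi_2}_{\mathrm{IS}}$ is the average of $n$ independent copies of $X=w^{\pi_1}G-w^{\pi_2}G$. The variable $X$ has mean $\Delta$ and lies in
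$$\left[-w^{\pi_2}_{\mathrm{Max}}V^{\pi_2}_{\mathrm{Max}},\ w^{\pi_1}_{\mathrm{Max}}V^{\pi_1}_{\mathrm{Max}}\right],$$
so it is within $\omega/2$ of the midpoint $c$ of that interval. Hence
$$\operatorname{Var}(D)=\frac{\mathbf E[(X-c)^2]-(\Delta-c)^2}{n}\le\frac{\omega^2}{4n}.\tag{2}$$
By hypothesis, this is at most $\Delta^2$. Since $(D-2\Delta)^2\ge4\Delta^2$ whenever $D\le0$,
$$4\Delta^2\,\Pr(D\le0)\ \le\ \mathbf E[(D-2\Delta)^2]\ =\ \operatorname{Var}(D)+\Delta^2\ \le\ 2\Delta^2.\tag{3}$$
Thus $\Pr(D>0)\ge1/2$. If $\omega<2\Delta\sqrt n$, the last inequality in (3) is strict, so $\Pr(D>0)>1/2$.

For Theorem 5.1, let $X$ be the difference between the returns of one run of each candidate. It has mean $\Delta$ and lies in $[-V^{\pi_2}_{\mathrm{Max}},V^{\pi_1}_{\mathrm{Max}}]$. Then (2) and (3) apply with $M_n$ in place of $D$ and $\nu$ in place of $\omega$. □

*Proof of Theorem 5.3.* The computation (2), which uses no assumption on $\Delta$, gives $\operatorname{Var}(M_m)\le\nu^2/(4m)\le\nu^2/(4n)$. The two hypotheses then yield
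$$\frac{\omega^2+\nu^2}{4n}\ <\ (1-\delta)\epsilon^2\ \le\ \mathbf E[M_m^2]\ \le\ \Delta^2+\frac{\nu^2}{4n}.$$
Hence $\Delta\ne0$ and
$$\nu\le\omega<2|\Delta|\sqrt n\le2|\Delta|\sqrt m.$$
Label the candidates so that $\Delta>0$. Theorem 5.1 with $m$ runs gives $\Pr(M_m>0)>1/2$. So $\pi_1\succ_{\mathrm{MC},m}\pi_2$ holds and the reverse relation fails. By Theorem 5.2, IS selects $\pi_1$ with probability greater than $1/2$. □

*Proof of Corollary 5.4.* By Theorem 5.3, the value would decrease strictly at every step around such a cycle, which is impossible. A class in which every pair satisfies the hypotheses therefore contains no cycle, and each comparison within it is fair by Theorem 5.3. □

## B NON-TRANSITIVITY

We exhibit a pair that satisfies the hypotheses of DTB's Theorem 6.3 with $\delta=1/4$ and lies on a cycle. The construction adapts Efron's dice (Gardner, 1970), using rare large rewards as in DTB's Supplementary Material B. None of the proofs above depends on it.

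Let $m=n=400$, and consider a bandit with four actions:

| Action | Reward |
|---|---|
| $a_1$ | $3$ |
| $a_2$ | $2$ |
| $a_3$ | $1$ with probability $0.6^{1/m}$, otherwise $5m^2$ |
| $a_4$ | $0$ with probability $0.4^{1/m}$, otherwise $4m$ |

Let $\pi_j$ always take $a_j$, let $\pi_b$ be uniform, and write $Y_j=\hat V^{\pi_j}_{\mathrm{MC},m}$. Then $Y_1=3$ and $Y_2=2$. The average $Y_3$ equals $1$ with probability $0.6$ and is otherwise at least $5m$. The average $Y_4$ equals $0$ with probability $0.4$ and otherwise lies in $[4,4m]$. Consequently,
$$\Pr(Y_1>Y_2)=1,\qquad \Pr(Y_2>Y_3)=0.6,$$
$$\Pr(Y_3>Y_4)=0.4+0.6\cdot0.4=0.64,\qquad \Pr(Y_4>Y_1)=0.6.$$
The four policies thus form a cycle.

For the pair $\pi_1,\pi_2$ we have $M_m=1$, $\nu=5$ and $\omega=20$. With $\epsilon=1$ and $\delta=1/4$, the hypothesis on $|M_m|$ holds. So does (1), because $25<\sqrt{800/\ln3}\approx26.98$.
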